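# Sharp rates in the penalization of an $L^\infty$-optimization problem

Claude

*Autonomous unpublished manuscript*

Let $\Omega$ be a bounded open subset of $\mathbf R^n$, $n\ge2$, and let $f$ be a positive continuous function on $\overline\Omega$. Let $K=\{H\le1\}$, where $H$ is continuous, positively homogeneous of degree one and positive away from the origin. For Lipschitz $\Omega$, Ishii and Loreti proved that the infimum of $\int_\Omega[k\operatorname{dist}(Du,K)-fu]\,dx$ over $W^{1,1}_0(\Omega)$ converges, as $k\to\infty$, to the value of the problem with the constraint $Du\in K$. We find the best possible rates. The error is $O(k^{-s/(s+n-2)})$ if $\partial\Omega$ is of class $C^{0,s}$. It is $O(k^{-(1+\alpha)/((n-1)(1-\alpha\beta))})$ if $\partial\Omega$ is of class $C^{1,\alpha}$, the convex envelope of $H$ is of class $C^{1,\beta}$ away from the origin, and $\alpha\beta<1$. For all these values of the parameters we construct examples in which the error has exactly the stated order. We also characterize the open sets for which convergence holds, and determine the order of the error in every planar disc with a convex hole.

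## 1. Introduction

This paper concerns the behavior, as $k\to\infty$, of

$$l_k=\inf\Big\{\int_\Omega[k\operatorname{dist}(Du,K)-fu]\,dx\ \Big|\ u\in W_0^{1,1}(\Omega)\Big\}.\tag{1.1}$$

Throughout, $\Omega\subset\mathbf R^n$ is bounded and open, $n\ge2$, and $f\in C(\overline\Omega)$ is positive on $\overline\Omega$. The set $K$ is $\{\xi\mid H(\xi)\le1\}$, where $H\in C(\mathbf R^n)$ is positively homogeneous of degree one and $H(\xi)>0$ for $\xi\ne0$. The function $H$ need not be convex, and $\widehat H$ is its convex envelope.

Problem (1.1) is a penalized form of the minimization of $-\int_\Omega fu\,dx$ subject to $H(Du)\le1$ a.e. and $u=0$ on $\partial\Omega$. By Ishii–Loreti [7, Theorem 2.2], the constrained problem has the value $i_\infty=-\int_\Omega fd\,dx$, where $d$ is the viscosity solution of $\widehat H(Dd)=1$ with zero boundary data. They also prove [7, Theorem 5.1] that for Lipschitz $\Omega$ the gap

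$$G_k:=i_\infty-l_k\ge0$$

tends to zero. Their proof is by compactness and gives no rate. We ask how far this theorem can be improved.

For rough domains the answer is Theorem 2.2 below. We have $G_k\to0$ if and only if the complement of $\Omega$ has positive $\mathcal H^{n-1}$ measure in every ball centered on $\partial\Omega$. If $\partial\Omega$ is of class $C^{0,s}$, $0<s\le1$, then

$$G_k=O\big(k^{-s/(s+n-2)}\big),$$

and for every $H$ this order is attained by some such domain. In particular, the best rate under the hypotheses of [7] is $k^{-1/(n-1)}$.

For smoother domains the rate depends on $H$. If $\partial\Omega$ is of class $C^{1,\alpha}$, $\widehat H$ is of class $C^{1,\beta}$ away from the origin, and $\alpha\beta<1$, then Theorem 3.1 gives

$$G_k=O(k^{-\gamma}),\qquad \gamma=\frac{1+\alpha}{(n-1)(1-\alpha\beta)}.\tag{1.2}$$

Here $0<\alpha\le1$ and $0\le\beta\le1$, and $\beta=0$ means that nothing more is assumed of $H$. If $\alpha=\beta=1$, then $G_k=0$ for large $k$.

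Our main construction (Theorem 4.1) shows that (1.2) is optimal for every pair $(\alpha,\beta)$ with $\alpha\beta<1$. The domain is a ball with a convex hole. For $\beta>0$ the hole is chosen so that a fixed portion of the volume of $\Omega$ has its nearest boundary points in a Cantor set of dimension $\alpha\beta(n-1)$. For $0<\beta<1$ the function $H$ is constructed together with the hole, while for $\beta=1$ every $H$ in the class will do.

Earlier work deals with situations in which the gap vanishes. Conditions under which a distance function minimizes a functional of the type (1.1) were given by Cellina [2] for convex planar domains and by Crasta–Malusa [3] for smooth ones. For $H(\xi)=|\xi|$, Dweik–Santambrogio [5] proved that the optimal flow carrying $f$ to the boundary is bounded under a uniform exterior ball condition. This implies $G_k=0$ for large $k$, and our case $\alpha=\beta=1$ is an anisotropic variant of that consequence.

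Conversely, $G_k$ is a lower bound for the extra cost of restricting the flow to size $k$ (Proposition 2.4). Our examples therefore show that the exterior ball condition in [5] cannot be replaced by $C^{1,\alpha}$ regularity for any $\alpha<1$, and they quantify the failure. We know of no earlier rate for (1.1) when the gap does not vanish. For rates in the superlinear problem $p\to\infty$, which is also treated in [7], see [1].

Section 2 treats rough domains. Sections 3 and 4 contain the upper bound (1.2) and the examples. In Section 5 we find the order of $G_k$ for each convex hole in a planar disc and each $H$. The appendix recalls the proof of a covering inequality.

## 2. Convergence in rough domains

We set
$$S=\operatorname{co}K,\qquad \rho(\xi)=\operatorname{dist}(\xi,S),\qquad L(x)=\max_{\xi\in S}x\cdot\xi,\qquad W=\{L\le1\}.$$
The support function of $W$ is $\widehat H$. Fix $0<c_0\le R$ such that $c_0|x|\le L(x)\le R|x|$. Then

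$$|\xi|\le R+\rho(\xi),\qquad \xi\cdot z\le L(z)+\rho(\xi)|z|.\tag{2.1}$$

For a non-empty closed set $F$ let $d_F(x)=\min_{y\in F}L(x-y)$. This function is Lipschitz and $Dd_F\in S$ a.e. By [7, Lemma 2.1], $d=d_{\mathbf R^n\setminus\Omega}$ in $\Omega$.

Functions in $W^{1,1}_0(\Omega)$ are extended by zero, and $k$ may be any positive real number. The letters $c,C$ denote positive constants which may depend on $n,H,\Omega,f$, but not on $k$ or on the functions and small parameters being varied. We say that $\partial\Omega$ is continuous, $C^{0,s}$ or $C^{1,\alpha}$ if, locally and after a rotation, $\Omega$ is the region above the graph of such a function.

**LEMMA 2.1.** (a) *We have*
$$G_k=\sup\Big\{\int_\Omega[f(u-d)-k\rho(Du)]\,dx\ \Big|\ u\in W_0^{1,1}(\Omega)\Big\},\tag{2.2}$$
*and it suffices to take $u\in C_c^\infty(\Omega)$.*

(b) *Let $u\ge0$ and $0\le\eta\le1$ be Lipschitz functions on $\mathbf R^n$ such that $Du\in S$ a.e. and $\eta u=0$ outside $\Omega$. Then*
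$$G_k\ge\int_\Omega f(\eta u-d)\,dx-k\int_\Omega u|D\eta|\,dx.$$

*Proof.* The function $\rho$ is the convex envelope of $\operatorname{dist}(\cdot,K)$. We use the standard scalar relaxation lemma [4, Chapter 9]: given a simplex $T$, a vector $\xi$ and $\varepsilon>0$, there is $\varphi\in W_0^{1,\infty}(T)$ with $|\varphi|\le\varepsilon$ and
$$\int_T\operatorname{dist}(\xi+D\varphi,K)\,dx\le(\rho(\xi)+\varepsilon)|T|.$$
The functional in (2.2) is continuous on $W^{1,1}_0(\Omega)$. Both $C_c^\infty(\Omega)$ and the compactly supported piecewise affine functions are dense in this space, and (a) follows. For (b), note that $\eta u\in W_0^{1,1}(\Omega)$ and $\eta Du\in S$, so that $\rho(D(\eta u))\le u|D\eta|$. $\square$

**THEOREM 2.2.** (a) *$G_k\to0$ as $k\to\infty$ if and only if*
$$\mathcal H^{n-1}(B(y,\delta)\setminus\Omega)>0\quad\text{for all }y\in\partial\Omega,\ \delta>0.\tag{2.3}$$

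(b) *If $\partial\Omega$ is of class $C^{0,s}$, $0<s\le1$, then $G_k\le Ck^{-s/(s+n-2)}$ for large $k$.*

(c) *For every $H$ and $0<s\le1$ there is a domain of class $C^{0,s}$ such that, for every $f$, $G_k\ge ck^{-s/(s+n-2)}$ for large $k$.*

(d) *Let $n\ge3$. For every $H$ and every positive sequence $\varepsilon_k\to0$ there is a domain with continuous boundary such that, for every $f$, $G_k\ge\varepsilon_k$ for large integers $k$.*

Let $\mathcal H_\infty^{n-1}(E)$ be the infimum of $\sum r_i^{n-1}$ over all countable coverings of $E$ by balls of radii $r_i$, and put
$$\kappa(\delta)=\inf_{y\in\partial\Omega}\mathcal H_\infty^{n-1}(B(y,\delta)\setminus\Omega)\le\delta^{n-1}.$$
The upper bounds come from the next proposition. Its proof adapts the level-set argument for capacitary Poincaré inequalities (see [11]), with $\rho(Du)$ in place of $|Du|$.

**PROPOSITION 2.3.** *There is $C>0$ such that $G_k\le C\delta$ whenever $0<\delta\le1$ and $k\kappa(\delta)\ge C$.*

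*Proof.* Let $u\in C_c^\infty(\Omega)$. Write $I=\int\rho(Du)\,dx$ and $\kappa=\kappa(\delta)>0$, and let $u_\delta(x)$ be the mean of $u$ over $B(x,\delta)$. We first show that
$$u_\delta(y)\le C\delta+C\kappa^{-1}I\quad\text{for }y\in\partial\Omega.\tag{2.4}$$

Set $B=B(y,\delta)$, $v(t)=|B\cap\{u<t\}|$ and $M=\sup\{t\mid v(t)\le|B|/2\}$. Thus $M$ is a median of $u$ on $B$. Suppose that $M>0$. For a regular value $t\in(0,M)$ of $u$, set
$$p(t)=\mathcal H^{n-1}(B\cap\{u=t\}),\qquad q(t)=\int_{B\cap\{u=t\}}|Du|^{-1}\,d\mathcal H^{n-1}.$$
The open set $B\cap\{u<t\}$ contains $B\setminus\Omega$. Hence $v(t)>0$ and, by Lemma A in the appendix,
$$p(t)\ge c\max\{\kappa,\ v(t)^{(n-1)/n}\}.$$
Sard's theorem, the coarea formula and (2.1) give $q\le v'$ a.e. and
$$I\ge\int_B(|Du|-R)_+\,dx\ge\int_0^M(p-Rq)_+\,dt.$$

At almost every $t$ where $Rq>p/2$ we have $(v^{1/n})'\ge c$. Since $v^{1/n}$ is non-decreasing and bounded by $C\delta$, these values of $t$ form a set of measure at most $C\delta$. At almost every other $t\in(0,M)$ we have $p-Rq\ge c\kappa$. Therefore $M\le C\delta+C\kappa^{-1}I$, which is also true if $M\le0$. By the Poincaré inequality,
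$$u_\delta(y)\le M+C\delta^{1-n}\int_B|Du|\,dx\le M+C\delta+C\delta^{1-n}I,$$
and (2.4) follows.

Now let $x\in\Omega$, and choose $y\in\partial\Omega$ with $L(x-y)=d(x)$. Integrate the second inequality of (2.1) along the segments $[y,x]+z$ and average over $|z|<\delta$. A ball of radius $\delta$ meets $[y,x]$ in length at most $2\delta$, so Fubini's theorem gives
$$u_\delta(x)-u_\delta(y)\le d(x)+C\delta^{1-n}I.$$
Finally, $\|u-u_\delta\|_{L^1}\le\delta\|Du\|_{L^1}\le\delta(R|\Omega|+I)$. Together with (2.4), these estimates yield
$$\int_\Omega f(u-d)\,dx\le C\delta+C\kappa^{-1}I,$$
and we conclude by (2.2). $\square$

*Proof of Theorem 2.2.* (a) Assume (2.3). Cover $\partial\Omega$ by finitely many balls of radius $\delta/2$ centered on $\partial\Omega$. Every $B(y,\delta)$ with $y\in\partial\Omega$ contains one of them. Since $\mathcal H^{n-1}$ and $\mathcal H^{n-1}_\infty$ have the same null sets, $\kappa(\delta)>0$ for every $\delta$. Proposition 2.3 shows that $G_k\to0$.

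If (2.3) fails, there are $y\in\partial\Omega$ and $\delta>0$ such that the compact set $Z=\overline{B(y,\delta)}\setminus\Omega$ is $\mathcal H^{n-1}$-null. Let $u=d_F$, where $F$ is the complement of $\Omega\cup B(y,\delta)$. Then $u\ge d$, and $u>d$ near $y$. Cover $Z$ by finitely many balls $B(x_i,r_i)$ with $\sum r_i^{n-1}<\varepsilon<1$, and put
$$\eta=\min_i\min\{1,(|x-x_i|/r_i-1)_+\}.$$
Then $\|D\eta\|_{L^1}+|\{\eta\ne1\}|\le C\varepsilon$. Letting $\varepsilon\to0$ in Lemma 2.1(b), we obtain $G_k\ge\int_\Omega f(u-d)\,dx>0$ for all $k$.

(b) Let $y\in\partial\Omega$ and let $\delta$ be small. In suitable orthonormal coordinates centered at $y$, the set $B(y,\delta)\setminus\Omega$ contains the cylinder
$$\{|z'|\le c\delta^{1/s},\ -\delta/2\le z_n\le-\delta/4\},$$
where $z=(z',z_n)$ and $c$ is independent of $y$. Projecting along the $z_1$-axis gives $\kappa(\delta)\ge c\delta^{1+(n-2)/s}$. Now apply Proposition 2.3.

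(c), (d) Put $\lambda=c_0/(8R)$. Let $\chi:[0,1]\to[0,\infty)$ be convex, strictly increasing and $1$-Lipschitz, with $\chi(0)=0$ and $\chi(t)\le\lambda t$. Define
$$A=\{y\mid -1\le y_n\le0,\ |y'|\le\chi(-y_n)\},\qquad\Omega=B(0,3)\setminus A.$$
Near the origin $\partial\Omega$ is the graph $y_n=-\chi^{-1}(|y'|)$, and elsewhere it is Lipschitz. For $0<\delta\le1/2$ set
$$F=A\cap\{y_n\le-\delta\},\qquad d_0=d_{\mathbf R^n\setminus B(0,3)},\qquad u=\min\{d_F,d_0\}\ge d.$$

Let $|x-\lambda e_n|<\lambda^2$, and choose $\xi\in S$ with $\xi\cdot x=L(x)$. Then $\xi_n\ge c_0(1-\lambda)-R\lambda\ge3c_0/4$. Hence, for $y\in A$,
$$L(x-y)\ge L(x)-\xi\cdot y\ge L(x)+\tfrac12c_0|y_n|.$$
Moreover $d(x)\le L(x)\le c_0/4$ and $d_0(x)\ge2c_0$. Thus $u-d\ge c_0\delta/2$ on a fixed ball in $\Omega$, and $\int_\Omega f(u-d)\,dx\ge c\delta$.

Take $\eta=\min\{1,\operatorname{dist}(\cdot,A)/\varepsilon\}$. The layer $\{0<\operatorname{dist}(\cdot,A)<\varepsilon\}$ has measure $O(\varepsilon)$. In the part of it where $x_n\le-\delta-\varepsilon$ we have $u\le R\varepsilon$. In the remaining part, $u\le C(\delta+\varepsilon)$, and each point satisfies one of the conditions
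$$-\delta-\varepsilon<x_n\le0,\quad 0<|x'|-\chi(-x_n)<2\varepsilon;\qquad\text{or}\qquad 0<x_n<\varepsilon,\quad |x'|<2\varepsilon.$$
Consequently $\limsup_{\varepsilon\to0}\int u|D\eta|\,dx\le C\delta^2\chi(\delta)^{n-2}$, and Lemma 2.1(b) gives
$$G_k\ge\delta\big(c-Ck\,\delta\,\chi(\delta)^{n-2}\big).\tag{2.5}$$

For (c), take $\chi(t)=s\lambda t^{1/s}$, and let $\delta$ be a small multiple of $k^{-s/(s+n-2)}$.

For (d), put $\delta_k=\sqrt{\varepsilon_k}$, and for $t>0$ let $N(t)$ be the largest element of the finite set $\{1\}\cup\{k\mid\delta_k\ge t\}$. Take $\chi(t)=\lambda\int_0^tN(r)^{-1}dr$. For large $k$ we have $\chi(\delta_k)\le1/k$. Since $n\ge3$, (2.5) gives $G_k\ge c\delta_k/2\ge\varepsilon_k$ for large $k$. $\square$

We record what estimates of $G_k$ mean for quasi-minimizers and for flows.

**PROPOSITION 2.4.** (a) *If the integral in (1.1) is at most $l_k+\varepsilon$ for some $u\in W^{1,1}_0(\Omega)$, then*
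$$G_k-\varepsilon\le\int_\Omega f|u-d|\,dx\le2G_{k/2}+\varepsilon.$$

(b) *If $\sigma\in L^\infty(\Omega)^n$ satisfies $|\sigma|\le k$ and $-\operatorname{div}\sigma=f$ in $\Omega$, then*
$$\int_\Omega L(\sigma)\,dx\ge\int_\Omega fd\,dx+G_k.$$

*Proof.* Set $X=\int f(u-d)_+$, $Y=\int f(d-u)_+$ and $Z=k\int\rho(Du)$. Then $X-Y-Z\ge G_k-\varepsilon\ge-\varepsilon$, which gives the lower bound in (a). Testing (2.2) with $\max\{u,d\}$ gives $X\le G_{k/2}+Z/2$. Hence $Y+Z/2\le G_{k/2}+\varepsilon$, and the upper bound follows.

For (b), let $u\in C_c^\infty(\Omega)$. By (2.1), $\int fu=\int\sigma\cdot Du\le\int L(\sigma)+k\int\rho(Du)$. Now use (2.2). $\square$

## 3. The rate in domains of class $C^{1,\alpha}$

For $0<\beta\le1$ we say that $(H_\beta)$ holds if $\widehat H\in C^{1,\beta}_{\rm loc}(\mathbf R^n\setminus\{0\})$. Condition $(H_0)$ is empty. See [10] for the regularity which a convex envelope inherits from the original function.

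**THEOREM 3.1.** *Let $0<\alpha\le1$ and $0\le\beta\le1$. Assume that $\partial\Omega$ is of class $C^{1,\alpha}$ and that $(H_\beta)$ holds. If $\alpha\beta<1$, then $G_k\le Ck^{-\gamma}$ for large $k$, with $\gamma$ given by (1.2). If $\alpha=\beta=1$, then $G_k=0$ for large $k$.*

We replace the complement of $\Omega$ by a union of translates of $rW$. The use of finitely many centers follows the approximation of $d$ in [7, Section 2] and the round polyhedra of [5].

**PROPOSITION 3.2.** *Let $r>0$, and let $Z$ be a non-empty bounded set such that $z+rW$ is disjoint from $\Omega$ for each $z\in Z$. Put $U(x)=\inf_{z\in Z}L(x-z)-r$. Then*
$$G_k\le\int_\Omega f(U-d)\,dx\quad\text{for }k\ge Cr^{1-n},$$
*where $C$ depends only on $n$, $R$, $\max f$ and an upper bound $D$ for $\operatorname{diam}(\Omega\cup Z)$.*

*Proof.* By (2.2), it suffices to show that for $u\in C_c^\infty(\Omega)$,
$$\int_\Omega(u-U)_+\,dx\le\frac{D^n}{n}\Big(\frac Rr\Big)^{n-1}\int\rho(Du)\,dx.\tag{3.1}$$
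Using a dense sequence in $Z$ and monotone convergence, we may assume that $Z$ consists of distinct points $z_1,\dots,z_N$.

Let $Y_j$ be the set of $x$ for which $j$ is the least index minimizing $L(x-z_i)$. These sets partition $\mathbf R^n$, and $Y_j$ is star-shaped with respect to $z_j$. Indeed, if $x\in Y_j$ and $\tilde x\in[z_j,x]$, then
$$L(\tilde x-z_i)\ge L(x-z_i)-L(x-\tilde x)\ge L(x-z_j)-L(x-\tilde x)=L(\tilde x-z_j),$$
and the second inequality is strict for $i<j$.

Fix $j$ and a unit vector $\omega$. Let $\ell(\omega)\le\infty$ be the length of the part of the ray $z_j+t\omega$, $t\ge0$, which lies in $Y_j$. Put $t_0=r/L(\omega)\ge r/R$, so that $u(z_j+t_0\omega)=0$. If $x=z_j+t\omega\in Y_j\cap\Omega$, then $t_0<t\le D$ and $U(x)=(t-t_0)L(\omega)$. By (2.1),
$$u(x)-U(x)\le\int_{t_0}^t\rho(Du(z_j+s\omega))\,ds\le\Big(\frac Rr\Big)^{n-1}\int_0^{\ell(\omega)}\rho(Du(z_j+s\omega))\,s^{n-1}ds.$$
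Integrate over $Y_j\cap\Omega$ in polar coordinates centered at $z_j$, and sum over $j$. This proves (3.1). $\square$

**LEMMA 3.3.** *Under the assumptions of Theorem 3.1, set*
$$\delta=C_*r^{(1+\alpha)/(1-\alpha\beta)}\quad\text{if }\alpha\beta<1,\qquad\delta=0\quad\text{if }\alpha=\beta=1,$$
*where $C_*$ is a suitable constant. For all small $r>0$ and all $y\in\partial\Omega$ there is a point $z$ such that $z+rW$ is disjoint from $\Omega$ and $L(y-z)\le r+R\delta$.*

*Proof.* Let $\nu$ be the unit normal at $y$ pointing into $\Omega$. There are $r_0,M>0$, independent of $y$, such that
$$|x-y|<r_0,\quad(x-y)\cdot\nu\le-M|x-y|^{1+\alpha}\quad\Longrightarrow\quad x\notin\Omega.\tag{3.2}$$
Choose $w\in W$ with $w\cdot\nu=\widehat H(\nu)$. For $\tilde w\in W$ write $t=(w-\tilde w)\cdot\nu\ge0$. We claim that
$$|\tilde w-w|\le Ct^{\beta/(1+\beta)}.\tag{3.3}$$

For $\beta=0$ this just says that $W$ is bounded. For $\beta>0$ we have $w=D\widehat H(\nu)$, and for every $\zeta\in\mathbf R^n$,
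$$\tilde w\cdot(\nu+\zeta)\le\widehat H(\nu+\zeta)\le w\cdot(\nu+\zeta)+C|\zeta|^{1+\beta}.$$
Hence $(\tilde w-w)\cdot\zeta\le t+C|\zeta|^{1+\beta}$. Optimizing in $\zeta$ gives (3.3).

Set $z=y-rw-\delta\nu$, so that $L(y-z)\le r+R\delta$. For $x=z+r\tilde w$ we have $(x-y)\cdot\nu=-(rt+\delta)$ and, by (3.3),
$$M|x-y|^{1+\alpha}\le C_1r^{1+\alpha}t^\theta+C_1\delta^{1+\alpha},\qquad\theta=\frac{\beta(1+\alpha)}{1+\beta}.\tag{3.4}$$
If $\alpha\beta<1$, then $\theta<1$, and Young's inequality yields
$$C_1r^{1+\alpha-\theta}(rt)^\theta\le rt+C_2r^{(1+\alpha-\theta)/(1-\theta)}=rt+C_2r^{(1+\alpha)/(1-\alpha\beta)}.$$
With $C_*=2C_2$, the right side of (3.4) is at most $rt+\delta$ for small $r$. If $\alpha=\beta=1$, it equals $C_1r^2t$, which is at most $rt$ for small $r$. In both cases (3.2) shows that $x\notin\Omega$. $\square$

*Proof of Theorem 3.1.* Let $Z$ consist of the points given by Lemma 3.3, one for each $y\in\partial\Omega$. For $x\in\Omega$, choose $y\in\partial\Omega$ with $L(x-y)=d(x)$, and let $z$ be the corresponding point. Then
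$$U(x)\le L(x-y)+L(y-z)-r\le d(x)+R\delta.$$
Apply Proposition 3.2 with $r=(C/k)^{1/(n-1)}$. $\square$

## 4. Optimality of the rate

In this section $\Omega=B\setminus A$, where $B$ is an open ball and $A\subset B$ is a convex body, that is, a compact convex set with non-empty interior.

**THEOREM 4.1.** *Let $0<\alpha\le1$, $0\le\beta\le1$ and $\alpha\beta<1$.*

(a) *There are a function $H$ satisfying $(H_\beta)$ and a convex body $A$ of class $C^{1,\alpha}$ such that, for every open ball $B\supset A$ and every $f$,*
$$ck^{-\gamma}\le G_k\le Ck^{-\gamma}\quad\text{for all large }k.$$

(b) *If $\beta=1$, such a body exists for every $H$ satisfying $(H_1)$. If $\beta=0$, it exists for every $H$ such that $W$ has an $(n-1)$-dimensional face. In the latter case $A$ may be taken to be the unit ball when $\alpha=1$.*

For instance, the non-convex planar example in [7, Section 2] has $\widehat H(\xi)=|\xi_1|+|\xi_2|$, and $W$ is a square. In an annulus its gap is exactly of order $k^{-2}$, whereas for $H(\xi)=|\xi|$ the gap vanishes for large $k$.

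We write $h_F$ for the support function of $F$, and use the following facts on mixed volumes [12, Chapter 5]. They are monotone under inclusion and Minkowski linear in each argument, and
$$|F+tW|=\sum_{i=0}^n\binom ni t^i\,V(F[n-i],W[i]),\qquad nV(F,W[n-1])=\int_{\partial W}h_F(\nu)\,d\mathcal H^{n-1}.$$
Here $[i]$ means that the argument is repeated $i$ times, and $\nu$ is the outer unit normal.

Put $m=n-1$. Let $\mu$ be the Monge–Ampère measure of the convex function $\varphi(\xi)=\widehat H(\xi,1)$ on $\mathbf R^m$, so that $\mu(X)=|\partial\varphi(X)|$.

**LEMMA 4.2.** *Fix an interior point $x_0$ of $A$. There are $c,C>0$ such that, for every $k>0$ and every convex body $F$ with $x_0\in F\subset A$,*
$$G_k\ge c\big(V(A,W[m])-V(F,W[m])\big)-Ck|A\setminus F|,\tag{4.1}$$
$$G_k\ge c\int_{\mathbf R^m}(h_A-h_F)(\xi,1)\,d\mu(\xi)-Ck|A\setminus F|.\tag{4.2}$$

*Proof.* Let $d_0=d_{\mathbf R^n\setminus B}$ and $u=\min\{d_F,d_0\}$, and note that $d=\min\{d_A,d_0\}$. Choose $t_0>0$ so small that $d_0\ge t_0$ on $A+t_0W$. Then
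$$u-d\ge\min\{d_F,t_0\}-\min\{d_A,t_0\}.$$
The right side vanishes outside $B$, and its integral over $A$ is at most $t_0|A\setminus F|$. Since $\{d_F\le t\}=F+tW$, we obtain
$$\int_\Omega(u-d)\,dx\ge\int_0^{t_0}\big(|A+tW|-|F+tW|-|A\setminus F|\big)\,dt\ge t_0^n\big(V(A,W[m])-V(F,W[m])\big).$$

After a translation we may assume that $x_0=0$. Let $r_A,r_F$ be the radial functions of $A,F$, and let $j_A$ be the gauge of $A$. Take $\eta=\min\{1,(j_A-1)_+/\varepsilon\}$. In polar coordinates $x=t\omega$, the gradient $D\eta$ is bounded by $C/\varepsilon$ and vanishes a.e. outside the layer $r_A(\omega)<t<(1+\varepsilon)r_A(\omega)$. In that layer $u\le R(t-r_F(\omega))$. Therefore
$$\limsup_{\varepsilon\to0}\int u|D\eta|\,dx\le C\int(r_A-r_F)\,d\omega\le C\int(r_A^n-r_F^n)\,d\omega\le C|A\setminus F|.$$
Now (4.1) follows from Lemma 2.1(b).

The upper part of $\partial W$ is the graph of a concave function over the projection $W'$ of $W$ to $\mathbf R^m$. Over almost every $w'\in W'$ it has a unique normal direction $(\xi(w'),1)$, and its area element is $|(\xi(w'),1)|\,dw'$. At such a point, $w'\in\partial\varphi(\xi)$ exactly when $\xi=\xi(w')$. Thus $\mu$ is the image of Lebesgue measure on $W'$ under $w'\mapsto\xi(w')$. Since $h_A\ge h_F$,
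$$\int_{\partial W}(h_A-h_F)(\nu)\,d\mathcal H^{n-1}\ge\int_{\mathbf R^m}(h_A-h_F)(\xi,1)\,d\mu(\xi),$$
which gives (4.2). $\square$

The proof also shows that $\mu(\mathbf R^m)=|W'|>0$.

We now construct the hole for $\beta>0$. Set
$$b=2^{-1/\beta},\qquad a=b^{1/\alpha}.$$
Then $a\le b\le1/2$ and, because $\alpha\beta<1$, also $a<1/2$.

For each finite word $\tau$ in the letters $0,1$ we define a closed interval $I_\tau$. We start from $I_\emptyset=[0,1]$, and let $I_{\tau0}$ and $I_{\tau1}$ be the subintervals of $I_\tau$ of length $a|I_\tau|$ containing its left and right endpoint, respectively. Define $J_\tau$ in the same way with $b$ in place of $a$.

Fix an integer $\ell\ge2$ with $mb^\ell\le(ab)^3/2$. If $\tau$ has length $j$, let $\tau^*$ be the word of length $j+\ell$ formed by appending $01$ and then $\ell-2$ zeros. Put
$$X_j=\Big(\bigcup_{|\tau|=j}J_{\tau^*}\Big)^m,\qquad\delta_j=(ab)^{j+3}.$$

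**LEMMA 4.3.** *For each $q\in\mathbf R^m$ there are a convex body $A$ of class $C^{1,\alpha}$, an interior point $x_0$ of $A$, and convex bodies $F_j$ with $x_0\in F_j\subset A$, such that for all $j\ge1$,*
$$|A\setminus F_j|\le\delta_j(2a)^{jm},\tag{4.3}$$
$$(h_A-h_{F_j})(q+\xi,1)\ge\delta_j/2\quad\text{for }\xi\in X_j.\tag{4.4}$$

*Proof.* Let $p:\mathbf R\to[0,1]$ be the continuous non-decreasing function which maps each $I_\tau$ onto $J_\tau$ and is affine on each gap between $I_{\tau0}$ and $I_{\tau1}$. It equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

An interval of length at most $a^j$ meets at most two of the intervals $I_\tau$ with $|\tau|=j$. On each of them $p$ increases by $b^j$, and outside them its slope is at most $C(b/a)^j$. So $p$ oscillates by at most $Cb^j=Ca^{j\alpha}$ on such an interval, and hence $p\in C^{0,\alpha}(\mathbf R)$.

Define
$$g(t)=\int_0^tp(s)\,ds,\qquad\Phi(y')=q\cdot y'+\sum_{i=1}^mg(y_i),$$
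$$A=\{y\mid y_n+\Phi(y')+(|y|-R_0)_+^2\le0\}.$$
Here $R_0$ is so large that the set $\{y'\in[0,1]^m,\ |y_n+\Phi(y')|\le1\}$ lies in $B(0,R_0)$. The defining function of $A$ is convex, coercive and locally $C^{1,\alpha}$, and it is negative at $x_0=(0,-1/2)$. Its gradient therefore does not vanish on $\partial A$, and $A$ is a convex body of class $C^{1,\alpha}$.

For $\xi\in[0,1]^m$ write
$$N(\xi)=(q+\xi,1),\qquad e(y,\xi)=h_A(N(\xi))-N(\xi)\cdot y.$$
Choose $z_i\in[0,1]$ with $p(z_i)=\xi_i$, and set $z=(z',-\Phi(z'))\in A$. A direct computation gives
$$N(\xi)\cdot(z-y)=\big[-y_n-\Phi(y')\big]+\sum_{i=1}^m\int_{z_i}^{y_i}(p(t)-\xi_i)\,dt.\tag{4.5}$$
For $y\in A$ every term on the right is non-negative. Hence $h_A(N(\xi))=N(\xi)\cdot z$, and the left side of (4.5) equals $e(y,\xi)$.

Fix $j$. For an $m$-tuple $\Gamma=(\tau_1,\dots,\tau_m)$ of words of length $j$, put
$$Q_\Gamma=\prod_iI_{\tau_i},\qquad X_\Gamma=\prod_iJ_{\tau_i^*},$$
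and choose a point $\xi_\Gamma\in X_\Gamma$. We claim that
$$e(y,\xi)\ge\delta_j\quad\text{if }\xi\in X_\Gamma,\ y\in A,\ y'\notin Q_\Gamma.\tag{4.6}$$

To see this, choose the points $z_i$ in $I_{\tau_i01}$, and let $i$ be an index with $y_i\notin I_{\tau_i}$. If $y_i$ lies to the left of $I_{\tau_i}$, then $[y_i,z_i]$ contains $I_{\tau_i000}$. On that interval $\xi_i-p\ge b^{j+3}$, because $J_{\tau_i001}$ lies between $J_{\tau_i000}$ and $\xi_i$. If $y_i$ lies to the right, then $[z_i,y_i]$ contains $I_{\tau_i11}$, where similarly $p-\xi_i\ge b^{j+2}$. In either case the $i$th integral in (4.5) is at least $\delta_j$. This proves (4.6).

Now set
$$F_j=\{y\in A\mid e(y,\xi_\Gamma)\ge\delta_j\text{ for all }\Gamma\}.$$
This set is compact and convex. It contains a neighborhood of $x_0$, since $e(x_0,\xi)\ge1/2>\delta_j$. By (4.5) and (4.6), each $y\in A\setminus F_j$ satisfies
$$y'\in\bigcup_\Gamma Q_\Gamma,\qquad0\le-y_n-\Phi(y')<\delta_j.$$
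There are $2^{jm}$ cubes $Q_\Gamma$, each of side $a^j$, so (4.3) holds.

Finally, let $\xi\in X_\Gamma$ and $y\in F_j$. If $y'\notin Q_\Gamma$, then $e(y,\xi)\ge\delta_j$ by (4.6). If $y'\in Q_\Gamma$, take the point $z\in A$ associated with $\xi_\Gamma$, chosen with $z'\in Q_\Gamma$. Then
$$e(y,\xi)\ge N(\xi)\cdot(z-y)=e(y,\xi_\Gamma)+(\xi-\xi_\Gamma)\cdot(z'-y')\ge\delta_j-mb^{j+\ell}a^j\ge\delta_j/2.$$
Taking the minimum over $y\in F_j$ gives (4.4). $\square$

*Proof of Theorem 4.1.* The upper bound is Theorem 3.1.

Suppose first that $\beta>0$. We shall arrange that
$$\liminf_{j\to\infty}\mu(q+X_j)>0.\tag{4.7}$$
Granting this, Lemmas 4.2 and 4.3 give
$$G_k\ge\delta_j\big(c_1-C_1k(2a)^{jm}\big)\quad\text{for all large }j.$$
For large $k$, take the least $j$ such that $C_1k(2a)^{jm}\le c_1/2$. Then $(2a)^j\ge ck^{-1/m}$. Since
$$\frac{\log(ab)}{\log(2a)}=\frac{1+\alpha}{1-\alpha\beta},$$
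we obtain $G_k\ge c(ab)^j\ge ck^{-\gamma}$, as required.

*The case $\beta=1$.* Let $H$ be any function satisfying $(H_1)$. Then $D\varphi$ is locally Lipschitz, so the non-zero finite measure $\mu$ is absolutely continuous. Choose $q$ with $\mu(q+[0,1]^m)>0$. Here $b=1/2$, and $X_j$ consists of the points of $[0,1]^m$ such that each $2^j\xi_i$ lies in $[\frac14,\frac14+2^{-\ell}]$ modulo one. The characteristic functions of $X_j$ therefore converge weakly-$*$ in $L^\infty([0,1]^m)$ to the constant $2^{-\ell m}$. This gives (4.7).

*The case $0<\beta<1$.* Let $\psi(0)=0$, and let $\psi':\mathbf R\to[0,1]$ be the Cantor function which increases by $2^{-|\tau|}$ on each $J_\tau$. Then $\psi$ is convex and of class $C^{1,\beta}$, and $0\le\psi(t)\le|t|$. On the half-space $\{\xi\in\mathbf R^n\mid\xi_n>0\}$ define
$$P(\xi)=\Lambda\xi_n+\xi_n\sum_{i=1}^m\psi(\xi_i/\xi_n),\qquad H(\xi)=\int\max\{\theta P(\xi),\,3\sqrt m\,|\xi|\}\,\zeta(\theta)\,d\theta.$$
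Here $\Lambda$ is a large constant, and $\zeta\in C_c^\infty((\frac12,\frac32))$ is a probability density with mean one.

Both functions are convex and homogeneous of degree one on the half-space. They are locally $C^{1,\beta}$ there, because $(s,t)\mapsto\int\max\{\theta s,t\}\zeta(\theta)\,d\theta$ is smooth on $(0,\infty)^2$. We also have
$$\Lambda\xi_n\le P(\xi)\le\Lambda\xi_n+\sqrt m\,|\xi|.$$
Hence $H=3\sqrt m\,|\xi|$ where $\Lambda\xi_n\le\sqrt m\,|\xi|$, and we extend $H$ to $\{\xi_n\le0\}$ by this formula. The extension is continuous and locally convex away from the origin, and hence convex. It satisfies $(H_\beta)$ and our standing assumptions.

If $\Lambda$ is large, then $H=P$ on $[-1,2]^m\times\{1\}$. Thus $\varphi(\xi)=\Lambda+\sum_i\psi(\xi_i)$ on $[-1,2]^m$, and each cube $X_\Gamma$ has $\mu$-measure $2^{-(j+\ell)m}$. These cubes are disjoint, so $\mu(X_j)=2^{-\ell m}$. This is (4.7) with $q=0$.

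*The case $\beta=0$.* Let $W$ have an $m$-dimensional face. After a rotation its outer normal is $e_n$, and then $\mu(\{0\})>0$. Take
$$A=\{y\mid|y'|^{1+\alpha}+y_n^2\le1\},\qquad F=A\cap\{y_n\le1-\delta\},\qquad0<\delta<1.$$
The body $A$ is of class $C^{1,\alpha}$. We have $(h_A-h_F)(e_n)=\delta$ and $|A\setminus F|\le C\delta^{1+m/(1+\alpha)}$. By (4.2),
$$G_k\ge\delta\big(c-Ck\delta^{m/(1+\alpha)}\big).$$
Taking for $\delta$ a small multiple of $k^{-(1+\alpha)/m}$ completes the proof. $\square$

## 5. Convex holes in the plane

The preceding results give the worst rate in each class of data. When $n=2$, the same estimates determine the rate for each individual convex hole.

Let $n=2$ and $\Omega=B\setminus A$ as in Section 4. No regularity is assumed of $A$ or $H$. For a convex body $F$, let
$$\operatorname{Per}(F)=2V(F,W)=\int_{\partial F}\widehat H(\nu)\,d\mathcal H^1.$$
For small $r>0$, let $A_r$ be the union of all translates of $rW$ contained in $A$, and set
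$$\Delta(r)=\operatorname{Per}(A)-\operatorname{Per}(A_r).$$
The function $\Delta$ is non-decreasing.

**THEOREM 5.1.** *There are $c,C>0$ such that*
$$c\,\Delta(c/k)\le G_k\le C\,\Delta(C/k)\quad\text{for all large }k.$$

*Proof.* Put $D=\{z\mid z+rW\subset A\}$ and $F=A_r=D+rW$. For small $r$, the set $D$ is a convex body containing a fixed interior point $x_0$ of $A$. We use the inequality
$$|A\setminus F|\le r\Delta(r).\tag{5.1}$$
It is familiar from the theory of planar Cheeger sets (cf. [8, 9]), and we include a proof.

If $z\in\partial D$, then $z+rW$ touches $\partial A$. Hence $z\cdot\nu+r\widehat H(\nu)=h_A(\nu)$ for some unit vector $\nu$, and this $\nu$ is an outer normal to $D$ at $z$. The normal is unique at almost every point of $\partial D$. So $h_F(\nu)=h_A(\nu)$ a.e. on $\partial D$, and $V(A,D)=V(F,D)$.

Minkowski's inequality $V(X,Y)^2\ge|X||Y|$, applied to $A+tD$ and $F+tD$, now reads
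$$(V(A,F)+s)^2\ge(|A|+s)(|F|+s),\qquad s=2tV(A,D)+t^2|D|.$$
Letting $t\to\infty$ gives $|A|+|F|\le2V(A,F)$. Since $F=D+rW$, it follows that
$$|A|-|F|\le2V(A,F)-2V(F,F)=2r\big(V(A,W)-V(F,W)\big),$$
which is (5.1).

By (4.1) and (5.1), $G_k\ge(c-Ckr)\Delta(r)$. Taking for $r$ a small multiple of $1/k$ gives the lower bound.

For each $y\in\partial B$, let $\nu$ be the inner normal of $B$ at $y$, and choose $w(y)\in W$ maximizing $w\cdot\nu$. Then $y-rw(y)+rW$ is disjoint from $B$. Apply Proposition 3.2 to
$$Z=D\cup\{y-rw(y)\mid y\in\partial B\},\qquad r=C/k.$$
In $\Omega$ we have $U\le\min\{d_F,d_0\}$, where $d_0=d_{\mathbf R^2\setminus B}$, and so $U-d\le d_F-d_A$. With $T=R\operatorname{diam}B$, we conclude from (5.1) that
$$G_k\le C\int_0^T\big(|A+tW|-|F+tW|\big)\,dt=C\int_0^T\big(|A\setminus F|+t\Delta(r)\big)\,dt\le C\Delta(r).\qquad\square$$

## Appendix

The following is a relative form of Gustin's boxing inequality [6].

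**LEMMA A.** *Let $B\subset\mathbf R^n$ be an open ball. Let $E\subset B$ be open, with $|E|\le|B|/2$, and suppose that $B\cap\partial E$ is a smooth hypersurface. Then, with constants depending only on $n$,*
$$c|E|^{(n-1)/n}\le\mathcal H_\infty^{n-1}(E)\le C\,\mathcal H^{n-1}(B\cap\partial E).$$

*Proof.* The first inequality follows from $\sum r_i^n\le(\sum r_i^{n-1})^{n/(n-1)}$.

For the second, let $z\in E$. The proportion of $B\cap B(z,r)$ occupied by $E$ is $1$ for small $r$, and at most $1/2$ for $r=\operatorname{diam}B$. It therefore equals $1/2$ for some $r=r_z\le\operatorname{diam}B$. The convex set $B\cap B(z,r_z)$ contains a ball of radius $r_z/2$. The relative isoperimetric inequality in this set gives
$$r_z^{n-1}\le C\,\mathcal H^{n-1}(B\cap B(z,r_z)\cap\partial E).$$
By Vitali's covering lemma there is a disjoint countable family of the balls $B(z,r_z)$ whose fivefold enlargements cover $E$. Summing over this family proves the assertion. $\square$

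## References

1. F. Bozorgnia, M. Bayrami-Aminlouee and K. Mamayusupov, A quantitative convergence rate for torsional creep to the distance function as $p$ tends to infinity. Preprint, arXiv:2609.06534.
2. A. Cellina, Minimizing a functional depending on $\nabla u$ and on $u$. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **14** (1997), 339–352.
3. G. Crasta and A. Malusa, A sharp uniqueness result for a class of variational problems solved by a distance function. *J. Differential Equations* **243** (2007), 427–447.
4. B. Dacorogna, *Direct methods in the calculus of variations* (second edition). Springer, New York, 2008.
5. S. Dweik and F. Santambrogio, Summability estimates on transport densities with Dirichlet regions on the boundary via symmetrization techniques. *ESAIM Control Optim. Calc. Var.* **24** (2018); arXiv:1606.00705.
6. W. Gustin, Boxing inequalities. *J. Math. Mech.* **9** (1960), 229–239.
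7. H. Ishii and P. Loreti, Relaxation in an $L^\infty$-optimization problem. *Proc. Roy. Soc. Edinburgh Sect. A* **133** (2003), 599–615.
8. B. Kawohl and T. Lachand-Robert, Characterization of Cheeger sets for convex subsets of the plane. *Pacific J. Math.* **225** (2006), 103–118.
9. B. Kawohl and M. Novaga, The $p$-Laplace eigenvalue problem as $p\to1$ and Cheeger sets in a Finsler metric. *J. Convex Anal.* **15** (2008), 623–634.
10. B. Kirchheim and J. Kristensen, Differentiability of convex envelopes. *C. R. Acad. Sci. Paris Sér. I Math.* **333** (2001), 725–728.
11. V. Maz'ya, *Sobolev spaces with applications to elliptic partial differential equations* (second edition). Springer, Heidelberg, 2011.
12. R. Schneider, *Convex bodies: the Brunn–Minkowski theory* (second edition). Cambridge University Press, Cambridge, 2014.
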